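# How Much Feature Structure Transfers: The Minimax Value of Source Data with Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A source domain whose labels are unrelated to the target task can still reveal the structure of the features. Liu, Yang and Tao showed that this structure can stabilize a linear learner. We determine how far it can reduce the excess risk under convex Lipschitz losses. Our main theorem holds for every feature distribution with a finite second moment. It identifies the minimax risk of a norm-constrained learner that knows this distribution, up to universal constants, with the cost of a single reconstruction problem. We then show that a semidefinite program on the source and target observations attains this risk, up to a term that decreases with the source sample size. Finally, for every covariance spectrum, we find the joint minimax rate in the source and target sample sizes, both with and without the norm constraint. The bounds contain no logarithmic factors and assume nothing about the labeling functions.

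## 1 Introduction

Data from other tasks are usually much cheaper than labels for the task at hand. Self-taught learning [Raina *et al.*, 2007] exploits such data without assuming any relation between the labeling functions. It learns to reconstruct observations from the source domain and trains the target predictor on the resulting representation.

[Liu *et al.*, 2017] called this feature structure transfer. They proved that source observations which reconstruct the target observations act as a regularization matrix and yield uniform stability [Bousquet and Elisseeff, 2002]. Stability, however, only controls the gap between training and test error. It does not show that the learner is more accurate than one without source data, and their bound does not improve as the source sample grows. They left the design of a criterion for matching feature structure to future work.

The most that such a source can reveal is the target feature distribution. Covering numbers characterize learnability when this distribution is known [Benedek and Itai, 1991], and the value of knowing it has been studied for particular binary classes [Ben-David *et al.*, 2008; Golovnev *et al.*, 2019]. For linear and kernel predictors, there are upper bounds for learners that project onto estimated eigenvectors [Ji *et al.*, 2012; Kim and Kim, 2026].

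Two distribution-specific characterizations are closest to our work. [Sabato *et al.*, 2013] characterized margin-error minimization at constant accuracy, up to logarithms, for independent sub-Gaussian features. They also showed that the covariance alone cannot handle general distributions. [Pathak *et al.*, 2024] found the minimax risk for a known feature distribution, assuming a quadratic loss and a correctly specified linear model.

How much is the feature structure worth when both the feature distribution and the labeling function are arbitrary? We give three answers.

- **Every distribution.** With $n$ labels and known feature distribution $P$, the minimax excess risk of norm-constrained learning is an explicit reconstruction cost $\Psi_n(P)$, up to universal constants (Theorem 1). To our knowledge, no such characterization was available.
- **Finite sources.** Reconstructing each target observation from the pooled observations attains $\Psi_n(P)$, up to a term in which a source example counts as much as a labeled target example (Theorem 2). The program that finds the reconstruction also estimates $\Psi_n(P)$ without labels.
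- **Optimal source size.** That extra term is optimal for every covariance spectrum. Dropping the norm constraint can reduce it, and we find the optimal term in that case too (Theorems 3 and 4).

**Organization of the paper.** Section 2 fixes the setting. Section 3 treats a known feature distribution, Section 4 a finite source sample, and Section 5 unconstrained learners. Section 6 concludes. All proofs are in Section A.

## 2 Preliminaries

Let $\mathcal H$ be a separable real Hilbert space. A target example $(x,y)$ has feature distribution $P$ on $\mathcal H$, with $\mathbb E\|x\|^2<\infty$, and an arbitrary conditional distribution $P_{y|x}$. Let $\Sigma=\mathbb E\,x\otimes x$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The letter $C$ denotes universal constants.

The loss $\ell(y,\cdot)$ is nonnegative, convex and 1-Lipschitz, and $\mathbb E\ell(y,0)<\infty$. Other Lipschitz constants follow by scaling. Examples are the hinge, logistic and absolute losses. We identify $w\in\mathcal H$ with the predictor $\langle w,\cdot\rangle$. The risk and excess risk of a predictor $h$ are
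$$R(h)=\mathbb E\ell(y,h(x)),\qquad \mathcal E(h)=R(h)-\inf_{\|w\|\le1}R(w).$$

The learner receives $n$ i.i.d. target examples and $N-n\ge0$ source examples, and may be randomized. We write $x_1,\dots,x_N$ for the pooled observations, target first. The source labels are arbitrary. They might all be equal, so ignoring them costs nothing in the worst case.

Without source data, empirical risk minimization over the unit ball satisfies [Bartlett and Mendelson, 2002]
$$\mathbb E\,\mathcal E(\hat w)\le2\sqrt{\operatorname{tr}\Sigma/n}.\tag{1}$$

For a random vector $v$, define the weak norm $\|v\|_*=\sup_{\|w\|\le1}\mathbb E|\langle w,v\rangle|$.

**Definition 1 (Reconstruction cost)** *The reconstruction cost of $P$ at sample size $n$ is*
$$\Psi_n(P)=\inf_u\left\{\sqrt{\frac{\mathbb E\|u(x)\|^2}{n}}+\|x-u(x)\|_*\right\},\tag{2}$$
*where $u:\mathcal H\to\mathcal H$ ranges over all square-integrable maps.*

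## 3 Known Feature Structure

We first give the learner $P$ itself. It can then simulate any source determined by $P$, so a lower bound applies to all such sources, however large.

For $r\ge1$, let
$$M_{n,r}(P)=\inf_{\hat w}\ \sup_{P_{y|x}}\ \mathbb E\,\mathcal E(\hat w),$$
where the infimum is over learners that know $P$, see $n$ target examples, and output $\|\hat w\|\le r$.

**Theorem 1** *For every $P$, $n$ and $r\ge1$, the following hold.*

*(a) For every loss as above, $M_{n,r}(P)\le2\Psi_n(P)$.*

*(b) For the absolute loss with real labels,*
$$M_{n,r}(P)\ge\frac{\Psi_n(P)}{500\,r}.$$
*The same holds for the hinge loss with labels in $\{-1,1\}$ if $\|x\|\le1/r$ almost surely.*

The learner in (a) replaces each training observation $x$ by $u(x)$ and minimizes the empirical risk over the unit ball. By (b), no other use of the feature distribution improves on reconstruction by more than a constant factor in this setting.

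The weak norm is essential. [Liu *et al.*, 2017] require the reconstruction residual to be small in norm. If (2) charged $(\mathbb E\|x-u(x)\|^2)^{1/2}$ for the residual, the triangle inequality would make $u(x)=x$ optimal, and we would recover (1). The gain comes from discarding residuals that may be long, but that no single predictor can see.

Taking $u$ to be the projection onto the top $k$ eigenvectors gives
$$\Psi_n(P)^2\le2\phi_n,\qquad \phi_n=\inf_{k\ge0}\Big\{\frac{a_k}{n}+\lambda_{k+1}\Big\},\qquad a_k=\sum_{j\le k}\lambda_j.\tag{3}$$
However, $\Psi_n$ is not determined by the spectrum. Replace $x$ by $x/\sqrt p$ with probability $p$, and by $0$ otherwise. This preserves $\Sigma$ and makes $\Psi_n\le\sqrt{p\lambda_1}$.

Theorem 1 is related in spirit to the near-optimality of linear estimators in Gaussian models [Donoho *et al.*, 1990; Juditsky and Nemirovski, 2018]. To prove (b), we turn a dual solution of (2) into a random labeling function, using Gaussian rounding in the manner of [Nesterov, 1998].

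## 4 Self-taught Learning

We now learn the reconstruction from data. For a positive semidefinite $N\times N$ matrix $K$, define
$$Z(K)=\min\Big\{\frac{\operatorname{tr}L}{nN}+\frac{\operatorname{tr}D}{N^2}\ :\ K\preceq L+D,\ \ L\succeq0,\ \ D\succeq0\text{ diagonal}\Big\}.\tag{4}$$
Let $(L,D)$ be the minimizer of least Frobenius norm. It is unique, so it commutes with permutations of the observations. We call $F=L(L+D)^+$ the *filter* of $K$, where $+$ denotes the pseudoinverse.

The algorithm computes the filter of the Gram matrix $G=(\langle x_i,x_j\rangle)_{i,j\le N}$ and then sets
$$\tilde x_i=\sum_{j=1}^NF_{ij}x_j,\qquad \hat w\in\arg\min_{\|w\|\le1}\frac1n\sum_{i=1}^n\ell(y_i,\langle w,\tilde x_i\rangle).\tag{5}$$
Both steps are convex programs. They use only inner products and have no tuning parameter.

**Assumption 1** *Among the pooled observations, $t$ are i.i.d. from $P$, including the $n$ target observations. The others are arbitrary fixed vectors. The learner is not told which source observations come from $P$.*

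**Theorem 2** *Under Assumption 1, algorithm (5) satisfies*
$$\mathbb E\,\mathcal E(\hat w)\le\frac{3N}{t}\,\mathbb E\sqrt{Z(G)}+2\sqrt{\frac{\operatorname{tr}\Sigma}{t}}.\tag{6}$$
*If $t=N$, then both $\mathbb E\sqrt{Z(G)}$ and $\mathbb E\,\mathcal E(\hat w)$ are at most*
$$C\Big(\Psi_n(P)+\sqrt{\operatorname{tr}\Sigma/N}\Big).\tag{7}$$

The second term of (7) is the supervised bound (1) with all $N$ examples counted as labeled. Once it falls below the first, this one algorithm matches the best norm-constrained learner designed for $P$, up to a constant factor.

For $t=N$, combining (6) with Theorem 1(b) also gives
$$\Psi_n(P)\le C\Big(\mathbb E\sqrt{Z(G)}+\sqrt{\operatorname{tr}\Sigma/N}\Big).$$
Thus (4) is a label-free criterion for feature structure. For a large source, $\mathbb E\sqrt{Z(G)}$ bounds the best attainable risk from both sides.

## 5 Unconstrained Learning

In this section $t=N$. We show that a learner can need fewer source examples if its output is allowed a large norm.

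Let $K$ be the positive semidefinite matrix of least trace that agrees with $G$ off the diagonal, with ties again broken by Frobenius norm. Let $F$ be the filter of $K$. For $\gamma>0$, output $\hat w=\sum_j\hat c_jx_j$, where
$$\hat c\in\arg\min_{\|c\|_\infty\le1/(\gamma N)}\ \frac1n\sum_{i=1}^n\ell\big(y_i,(FKc)_i\big)+\gamma\,c^TKc.\tag{8}$$
Here $K$ is a regularization matrix for the coefficients. Define
$$\omega_N=\inf_{k\ge0}\Big\{\frac{a_k}{N}+\lambda_{k+1}+\frac{b_k}{\sqrt N}\Big\},\qquad b_k=\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}.$$
Letting $k\to\infty$ shows that $\omega_N\le\operatorname{tr}\Sigma/N$.

**Theorem 3** *For every $w\in\mathcal H$ and $\gamma>0$, algorithm (8) satisfies*
$$\mathbb ER(\hat w)\le R(w)+2\gamma\|w\|^2+\frac C\gamma\big(\Psi_n(P)^2+\omega_N\big).$$

Several ingredients have precedents. The matrix $K$ comes from minimum trace factor analysis [Saunderson *et al.*, 2012]. Discarding the Gram diagonal appears in [Koltchinskii and Giné, 2000], and [Abbe *et al.*, 2022] showed that it leads to a Hilbert–Schmidt noise level in sub-Gaussian signal-plus-noise models. Bounded combinations of sampled points appear in [Balcan and Blum, 2006]. We use Grothendieck's inequality to control a random semidefinite program, as do [Guédon and Vershynin, 2016].

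The source terms in Theorems 2 and 3 are both sharp. Let $\mathcal H$ be infinite-dimensional. For a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$, let $\mathcal P(\lambda)$ contain all $P$ whose $j$-th eigenvalue is at most $\lambda_j$ for each $j$. Compute $\phi_n$ and $\omega_N$ from this sequence.

**Theorem 4** *Consider the absolute loss, an unknown $P\in\mathcal P(\lambda)$, and arbitrary $P_{y|x}$. For every $\lambda$ and all $N\ge n\ge1$, the minimax expected excess risk is, up to universal constant factors,*
$$\min\Big\{\lambda_1,\ \phi_n+\frac1N\sum_j\lambda_j\Big\}^{1/2}\quad\text{over learners with }\|\hat w\|\le1,$$
$$\min\big\{\lambda_1,\ \phi_n+\omega_N\big\}^{1/2}\quad\text{over all learners, including nonlinear ones.}$$

For example, let $\lambda_1=1/n$ be followed by $n^2$ eigenvalues equal to $1/n^2$. Without a source, the rate is $n^{-1/2}$ under the norm constraint and $n^{-3/4}$ without it. With $n^2$ arbitrarily labeled source examples, algorithm (5) achieves $n^{-1}$. Feature structure transfer therefore beats every source-free learner on this family by a polynomial factor.

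## 6 Conclusion

For norm-constrained linear prediction, the value of a feature distribution is its reconstruction cost $\Psi_n(P)$. A semidefinite program extracts that value from source observations, with a source requirement that is optimal for every spectrum.

Three questions remain. For learners with no norm bound, our lower bound holds for each spectrum rather than for each distribution. Our upper bounds cover all convex Lipschitz losses, but curved losses may allow faster rates. Finally, we do not know whether the factor $N/t$ in (6) is optimal.

## A Appendix

### A.1 Used Tools

Write $\|M\|_\square=\max_{s,s'\in[-1,1]^N}s^TMs'$. The $\sigma_i$ below are independent uniform signs.

**Lemma 1** *For symmetric $M$, there is a diagonal $D$ with $-D\preceq M\preceq D$ and $\operatorname{tr}D\le2\|M\|_\square$.*

*Proof.* Grothendieck's factorization theorem (see [Tropp, 2009]) gives $M=D_1^{1/2}AD_2^{1/2}$, where $D_1,D_2$ are nonnegative diagonal matrices of unit trace and $\|A\|\le2\|M\|_\square$. Take $D=\|A\|(D_1+D_2)/2$. ∎

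**Lemma 2** *Let $(z_i,y_i)_{i\le m}$ be i.i.d. copies of $(z,y)$, with $z\in\mathcal H$. Put*
$$\delta(w)=\mathbb E\ell(y,\langle w,z\rangle)-\frac1m\sum_i\ell(y_i,\langle w,z_i\rangle).$$

*(a) For every $\gamma>0$,*
$$\mathbb E\sup_w\big[\delta(w)-\gamma\|w\|^2\big]\le\frac{\mathbb E\|z\|^2}{\gamma m},\qquad\mathbb E\sup_{\|w\|\le1}\delta(w)\le2\sqrt{\frac{\mathbb E\|z\|^2}{m}}.$$
*Both bounds also hold for uniform sampling without replacement from a finite population.*

*(b) We have*
$$\Big(\mathbb E\max_{s\in[-1,1]^m}\Big\|\sum_is_iz_i\Big\|^2\Big)^{1/2}\le m\|z\|_*+4\sqrt{m\,\mathbb E\|z\|^2}.$$

*Proof.* (a) Symmetrization and contraction with an offset [Meir and Zhang, 2003] bound the first expectation by
$$2\,\mathbb E\sup_w\Big[\frac1m\Big\langle w,\sum_i\sigma_iz_i\Big\rangle-\frac\gamma2\|w\|^2\Big]=\frac{\mathbb E\|z\|^2}{\gamma m}.$$
Adding $\gamma$ and optimizing over it gives the second bound. For a finite population, both suprema are convex functions of the vector of sample counts. Sampling without replacement cannot increase the expectation of such a function [Hoeffding, 1963].

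(b) The maximum of $\|\sum_is_iz_i\|$ equals $\sup_{\|w\|\le1}\sum_i|\langle w,z_i\rangle|$. The means contribute at most $m\|z\|_*$. Symmetrization and contraction in $L_2$ [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] bound the centered part by $4(\mathbb E\|\sum_i\sigma_iz_i\|^2)^{1/2}$. ∎

**Lemma 3** *The filter $F$ of $K$ satisfies $\operatorname{tr}(FKF^T)\le\operatorname{tr}L$, and for every $c$,*
$$\|Kc-FKc\|_1\le\sqrt{\operatorname{tr}D\cdot c^TKc}.$$

*Proof.* Let $S=L+D$. If $0\preceq A\preceq S$, then the range of $A$ lies in that of $S$, and $AS^+A\preceq A$. Hence $FKF^T\preceq LS^+L\preceq L$.

Put $z=S^+Kc$. Then $Kc-FKc=Dz$ and $z^TDz\le z^TSz\le c^TKc$. The Cauchy–Schwarz inequality gives $\|Dz\|_1^2\le\operatorname{tr}D\cdot z^TDz$. ∎

**Lemma 4** *Let $x_1,\dots,x_N$ be i.i.d. from $P$, let $\Pi$ be an orthogonal projection, and let $H$ be the Gram matrix of the $\Pi x_j$. Then*
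$$\mathbb EZ(H)\le C\big(\Psi_n(P)^2+\mathbb E\|\Pi x\|^2/N\big).$$

*Proof.* Fix $u$ and put $v(x)=x-u(x)$. Let $U$ and $V$ be the Gram matrices of the $\Pi u(x_j)$ and the $\Pi v(x_j)$. Since $H\preceq2U+2V$, Lemma 1 gives
$$Z(H)\le\frac{2\operatorname{tr}U}{nN}+\frac{4\|V\|_\square}{N^2}.$$
Here $\|V\|_\square=\max_s\|\sum_js_j\Pi v(x_j)\|^2$. By Lemma 2(b),
$$\mathbb EZ(H)\le\frac{2\,\mathbb E\|u\|^2}{n}+4\Big(\|v\|_*+4\sqrt{\mathbb E\|\Pi v\|^2/N}\Big)^2.$$
Use $\|\Pi v\|\le\|\Pi x\|+\|u\|$ and $N\ge n$, and take the infimum over $u$. ∎

### A.2 Proof of Theorem 1

For (a), fix $u$ and minimize the empirical risk of the examples $(u(x_i),y_i)$ over the unit ball. By Lemma 2(a), the expected excess risk for the features $u(x)$ is at most $2\sqrt{\mathbb E\|u\|^2/n}$. Replacing $u(x)$ by $x$ changes the risk of each point of the ball by at most $\|x-u(x)\|_*$. This proves (a).

For (b), assume $\Psi=\Psi_n(P)>0$. We first treat the linear loss $-y\langle w,x\rangle$ with $y\in\{-1,1\}$.

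**Step 1: a dual solution.** Work in $L_2(P;\mathcal H)$. Let $\mathcal B$ be the ball of radius $n^{-1/2}$. Let $\mathcal K$ be the closed convex hull of the maps $x\mapsto s(x)w$ with $|s|\le1$ and $\|w\|\le1$. Their support functions are $\|\cdot\|_{L_2}/\sqrt n$ and $\|\cdot\|_*$.

The infimal convolution of these two functions is a continuous seminorm. It is dominated by both, and its value at the identity map is $\Psi$. The Hahn–Banach theorem therefore gives $g_0\in\mathcal B\cap\mathcal K$ with $\mathbb E\langle g_0(x),x\rangle=\Psi$.

Approximating $0.995g_0$, we obtain a finite convex combination $g(x)=\sum_lp_ls_l(x)w_l$, with all $p_l>0$, such that
$$\mathbb E\|g(x)\|^2\le1/n,\qquad\mathbb E\langle g(x),x\rangle\ge0.99\Psi.$$
On the finite-dimensional span of the $w_l$, define
$$\Gamma=\sum_lp_l\,w_l\otimes w_l+n\,\mathbb E\,g\otimes g,\qquad f(x)=\Gamma^{-1/2}g(x).$$
Jensen's inequality gives $g(x)\otimes g(x)\preceq\sum_lp_l\,w_l\otimes w_l$. Hence
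$$\operatorname{tr}\Gamma\le2,\qquad\|f(x)\|\le1,\qquad\mathbb E\,f\otimes f\preceq I/n.\tag{9}$$

**Step 2: a random labeling function.** Let $\xi$ be a standard Gaussian vector in this span, and let $\beta=1/(20r)$. Define
$$\psi_\xi(x)=e^{(\|f(x)\|^2-1)/2}\sin\langle\xi,f(x)\rangle,\qquad\Pr(y=1\mid x)=\frac{1+\beta\psi_\xi(x)}2.$$
Then $|\psi_\xi|\le1$, and $\nabla_\xi\psi_\xi(x)$ is $f(x)$ times a scalar in $[-1,1]$. By (9) and Gaussian integration by parts,
$$\mathbb E_x\,\nabla\psi_\xi\otimes\nabla\psi_\xi\preceq I/n,\qquad\mathbb E_\xi[\xi\,\psi_\xi(x)]=e^{-1/2}f(x).\tag{10}$$
Put $\mu_\xi=\mathbb E_x[\psi_\xi(x)x]$, which is odd in $\xi$. The excess risk of $w$ is $\beta(\|\mu_\xi\|-\langle w,\mu_\xi\rangle)$.

**Step 3: the second moment of $\mu_\xi$.** We use the Gaussian Poincaré inequality $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|^2$. Fix a map $u$ and a unit vector $e$. The function $\xi\mapsto\mathbb E_x[\psi_\xi\langle u,e\rangle]$ has mean zero. By (10) and Cauchy–Schwarz, its squared gradient norm is at most $\mathbb E\langle u,e\rangle^2/n$. Summing over an orthonormal basis gives
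$$\mathbb E_\xi\big\|\mathbb E_x[\psi_\xi u]\big\|^2\le\mathbb E\|u\|^2/n.$$
Also, $\|\mathbb E_x[\psi_\xi(x)(x-u(x))]\|\le\|x-u(x)\|_*$ for every $\xi$. The triangle inequality and the infimum over $u$ yield
$$(\mathbb E\|\mu_\xi\|^2)^{1/2}\le\Psi.\tag{11}$$

**Step 4: the gain of the best predictor.** By (10),
$$\mathbb E\langle\Gamma^{1/2}\xi,\mu_\xi\rangle=e^{-1/2}\,\mathbb E\langle g(x),x\rangle\ge0.6\Psi.$$
We have $\mathbb E\|\Gamma^{1/2}\xi\|^4\le3(\operatorname{tr}\Gamma)^2\le12$. Apply the inequality $z\le3+z^2/12$ to $z=\|\Gamma^{1/2}\xi\|$, followed by Cauchy–Schwarz and (11). This gives $0.6\Psi\le3\,\mathbb E\|\mu_\xi\|+\Psi/\sqrt{12}$, so
$$\mathbb E\|\mu_\xi\|\ge\Psi/10.\tag{12}$$

**Step 5: the gain of the learner.** Let $m(\xi)=\mathbb E[\hat w\mid\xi]$. The score of the sample is
$$\sum_{i\le n}\frac{\beta y_i\nabla\psi_\xi(x_i)}{1+\beta y_i\psi_\xi(x_i)}.$$
It is bounded and has mean zero given $\xi$. By (10), its covariance is at most $\beta^2(1-\beta^2)^{-1}I$. Differentiating under the integral and applying Cauchy–Schwarz gives
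$$\|\nabla\langle m(\xi),e\rangle\|^2\le\frac{\beta^2}{1-\beta^2}\,\mathbb E\big[\langle\hat w,e\rangle^2\mid\xi\big].$$
The Poincaré inequality, summed over a basis, now yields $\mathbb E\|m-\mathbb Em\|^2\le(1.01\beta r)^2$. Since $\mathbb E\mu_\xi=0$, (11) implies $\mathbb E\langle\hat w,\mu_\xi\rangle\le1.01\beta r\Psi$. Together with (12), the excess risk averaged over $\xi$ is at least
$$\beta\Psi\,(0.1-1.01\beta r)>\frac{\Psi}{500r}.$$

**Step 6: the two losses.** If $\|x\|\le1/r$, the hinge loss equals $1-y\langle w,x\rangle$ for all $\|w\|\le r$, and the claim follows.

For the absolute loss, use the labels $By$ with $B>0$. We have $|By-h|=B-yh+2(yh-B)_+$. The last term is nonnegative, and its expectation on the unit ball is at most $2\,\mathbb E(\|x\|-B)_+$. This tends to zero as $B\to\infty$, which completes the proof. ∎

### A.3 Proof of Theorem 2

Let $T$ index the $t$ observations drawn from $P$. For the analysis, give each of them a label from $P_{y|x}$. The filter commutes with permutations. We may therefore first draw all $t$ labeled examples, then compute the filter, and finally reveal the labels of a uniformly random $n$-subset of $T$.

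Let $R_T$ be the empirical risk on $T$. Let $\tilde R_T$ and $\tilde R_n$ be the empirical risks with features $\tilde x_i$, on $T$ and on the revealed subset respectively.

For $\|w\|\le1$, the vector $(\langle w,x_j\rangle)_j$ equals $Gc$ for some $c$ with $c^TGc\le1$. Lemma 3 gives
$$|R_T(w)-\tilde R_T(w)|\le\frac{\sqrt{\operatorname{tr}D}}{t},\qquad\sum_i\|\tilde x_i\|^2\le\operatorname{tr}L.$$
Fix $w$ in the unit ball. Since $\tilde R_n(\hat w)\le\tilde R_n(w)$,
$$\begin{aligned}R(\hat w)-R(w)\le{}&\sup(R-R_T)+\sup(\tilde R_T-\tilde R_n)+\frac{2\sqrt{\operatorname{tr}D}}t\\&+(\tilde R_n-\tilde R_T)(w)+(R_T-R)(w),\end{aligned}$$
where the suprema are over the unit ball. The last two terms have mean zero. By Lemma 2(a),
$$\mathbb E\,\mathcal E(\hat w)\le2\sqrt{\frac{\operatorname{tr}\Sigma}t}+2\,\mathbb E\left[\sqrt{\frac{\operatorname{tr}L}{nt}}+\frac{\sqrt{\operatorname{tr}D}}t\right].$$
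The bracket is at most $(N/t)\sqrt{2Z(G)}$, which proves (6). Lemma 4 with $\Pi=I$ gives (7). ∎

### A.4 Proof of Theorem 3

Fix $k$ and put $\rho=a_k/N+\lambda_{k+1}+b_k/\sqrt N$. Let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma$. Write $v_j=x_j-\Pi x_j$ and $\Sigma'=\mathbb E\,v_j\otimes v_j$. Let $H$ and $V$ be the Gram matrices of the $\Pi x_j$ and the $v_j$, so that $G=H+V$. A superscript $\circ$ sets the diagonal to zero.

**Step 1: $K$ is close to $H$.** Let
$$Y=\max_{s\in[-1,1]^N}\Big\|\Sigma'^{1/2}\sum_js_jv_j\Big\|.$$
The vector $\Sigma'^{1/2}v_j$ has second moment operator $\Sigma'^2$. Lemma 2(b) therefore gives
$$\mathbb EY\le N\lambda_{k+1}+4\sqrt N\,b_k\le4N\rho.\tag{13}$$

Fix a set of indices $J$ and condition on $(v_j)_{j\notin J}$. Symmetrization and contraction in the remaining vectors give
$$\mathbb E\max_s\sum_{i\in J}\Big|\Big\langle v_i,\sum_{j\notin J}s_jv_j\Big\rangle\Big|\le N\,\mathbb EY+2\sum_{j\notin J}\mathbb E\Big|\Big\langle\sum_{i\in J}\sigma_iv_i,v_j\Big\rangle\Big|\le6N^2\rho,$$
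where we used $\mathbb E\langle v_i,v_j\rangle^2=b_k^2$ for $i\ne j$.

The left side is the expected $\square$-norm of $V$ with all entries outside $J\times J^c$ set to zero. The average of these matrices over all $J$ is $V^\circ/4$. Thus $\mathbb E\|V^\circ\|_\square\le24N^2\rho$. Since $\mathbb E\operatorname{tr}H=Na_k$, the matrix
$$W=G^\circ-H=V^\circ-\operatorname{diag}H$$
satisfies $\mathbb E\|W\|_\square\le25N^2\rho$.

Let $D_W$ be the diagonal matrix that Lemma 1 provides for $W$. Then $G^\circ+D_W\succeq H\succeq0$. The minimality of $K$ implies $\operatorname{tr}K\le2\|W\|_\square$. As $K-H=W+\operatorname{diag}K$, the quantity $\Delta=\|K-H\|_\square/N^2$ satisfies $\mathbb E\Delta\le75\rho$.

Lemma 1 also gives $Z(K)\le Z(H)+2\Delta$. By Lemma 4,
$$\mathbb EZ(K)\le C\big(\Psi_n(P)^2+\rho\big).\tag{14}$$

**Step 2: comparison inequalities.** Label all observations and reveal a random $n$-subset, as in Section A.3. For a vector $h\in\mathbb R^N$ of predictions, let $R_N(h)$ and $R_n(h)$ be its average losses on the pool and on the revealed subset. For every $c$ feasible in (8),
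$$|R_N(Kc)-R_N(Hc)|\le\Delta/\gamma,\qquad\gamma\,|c^T(K-H)c|\le\Delta/\gamma.\tag{15}$$
By Lemma 3,
$$|R_N(Kc)-R_N(FKc)|\le\sqrt{Z(K)\,c^TKc}\le\frac\gamma3c^TKc+\frac{Z(K)}\gamma.\tag{16}$$

Write $K$ as the Gram matrix of vectors $\kappa_j$. Then $(FKc)_i=\langle\sum_jc_j\kappa_j,\sum_jF_{ij}\kappa_j\rangle$. By Lemma 3, the squared norms of the vectors $\sum_jF_{ij}\kappa_j$ sum to at most $\operatorname{tr}L$. Given the labeled pool, Lemma 2(a) yields
$$\mathbb E\sup_c\Big[R_N(FKc)-R_n(FKc)-\frac\gamma3c^TKc\Big]\le\frac{3Z(K)}\gamma.\tag{17}$$

**Step 3: the risk bound.** Write $A\lesssim B$ if $\mathbb EA\le\mathbb EB+C(\Psi_n(P)^2+\rho)/\gamma$. In view of (14),
$$\begin{aligned}R(\hat w)&\lesssim R(\Pi\hat w)&&\text{(by (13))}\\&\lesssim R_N(H\hat c)+\tfrac\gamma3\hat c^TH\hat c&&\text{(by Lemma 2(a))}\\&\lesssim R_N(K\hat c)+\tfrac\gamma3\hat c^TK\hat c&&\text{(by (15))}\\&\lesssim R_n(FK\hat c)+\gamma\,\hat c^TK\hat c&&\text{(by (16) and (17)).}\end{aligned}$$

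Let $w^*$ minimize $\frac1N\sum_j\ell(y_j,\langle w',\Pi x_j\rangle)+2\gamma\|w'\|^2$ over $w'$. Its optimality condition gives $w^*=\sum_jc^*_j\Pi x_j$ with $|c_j^*|\le1/(4\gamma N)$. Thus $c^*$ is feasible in (8), and it can be chosen before the subset is revealed. Consequently,
$$\begin{aligned}R_n(FK\hat c)+\gamma\,\hat c^TK\hat c&\lesssim R_N(FKc^*)+\gamma\,c^{*T}Kc^*&&\text{(by optimality of }\hat c)\\&\lesssim R_N(Hc^*)+2\gamma\,c^{*T}Hc^*&&\text{(by (16) and (15))}\\&\lesssim R(\Pi w)+2\gamma\|\Pi w\|^2&&\text{(by optimality of }w^*).\end{aligned}$$
Finally,
$$R(\Pi w)\le R(w)+\sqrt{\lambda_{k+1}}\,\|w-\Pi w\|\le R(w)+2\gamma\|w-\Pi w\|^2+\frac{\rho}{8\gamma}.$$
Combining these bounds and taking the infimum over $k$ proves the theorem. ∎

### A.5 Proof of Theorem 4

The zero predictor has excess risk at most $\sqrt{\lambda_1}$, so we may assume $\lambda_1>0$. The remaining upper bounds follow from (3), Theorem 2, and Theorem 3 with $\gamma=\sqrt{\phi_n+\omega_N}$.

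For the lower bounds, let $\rho$ be one of
$$\text{(i) }\phi_n,\qquad\text{(ii) }\min\Big\{\lambda_1,\frac1N\sum_j\lambda_j\Big\},\qquad\text{(iii) }\min\{\lambda_1,\omega_N\}.$$
Put $\varepsilon^2=2^{-12}\rho$. It suffices to prove an excess risk of at least $\varepsilon/16$, for all learners in (i) and (iii), and for constrained learners in (ii).

Let $k$ count the $\lambda_j$ that exceed $\varepsilon^2$. Since $\rho\le\lambda_1$, we have $k\ge1$. Let $(e_j)$ be orthonormal, and let $(\xi_j)$ be independent uniform signs.

**Case 1: $a_k\ge n\varepsilon^2$.** We use Assouad's method [Tsybakov, 2009]. For $j\le k$, let $x=\sqrt{a_k}\,e_j$ with probability $p_j=\lambda_j/a_k$. This distribution lies in $\mathcal P(\lambda)$ and does not depend on $\xi$.

At the $j$-th point, let $y=\xi_j\sqrt{\lambda_j}$ with probability $(1+\beta_j)/2$, and let $y=-\xi_j\sqrt{\lambda_j}$ otherwise, where
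$$\beta_j=\tfrac14\min\{1,(np_j)^{-1/2}\}.$$
The unit vector $\sum_j\xi_j\sqrt{p_j}\,e_j$ predicts the conditional median.

Clipping the learner's prediction $h_j$ to $[-\sqrt{\lambda_j},\sqrt{\lambda_j}]$ cannot increase its risk. Its conditional excess risk is then $\beta_j(\sqrt{\lambda_j}-\xi_jh_j)$. Flipping $\xi_j$ changes the law of the data by Kullback–Leibler divergence at most $3np_j\beta_j^2\le3/16$, and hence by total variation at most $1/2$. So $\mathbb E\,\xi_jh_j\le\sqrt{\lambda_j}/2$, and the expected excess risk is at least
$$\frac12\sum_{j\le k}p_j\beta_j\sqrt{\lambda_j}=\frac18\sum_{j\le k}p_j\min\Big\{\sqrt{\lambda_j},\sqrt{a_k/n}\Big\}\ge\frac\varepsilon8.$$

**Case 2: $a_k<n\varepsilon^2$.** This cannot occur in (i), since it would give $\phi_n\le2\varepsilon^2$. By the definition of $\rho$, there is a finite set $J$ of indices $j>k$ with $\lambda_j>0$ such that
$$\tau:=\sum_{j\in J}\lambda_j\ge2^{11}N\varepsilon^2\ \text{ in (ii)},\qquad b^2:=\sum_{j\in J}\lambda_j^2\ge2^{22}N\varepsilon^4\ \text{ in (iii)}.$$
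Set $\pi_j=\lambda_j/\tau$ in (ii) and $\pi_j=\lambda_j^2/b^2$ in (iii).

We use a Gaussian mixture with a random mean, as in [Ingster *et al.*, 2009]. Let
$$\theta=\sum_{j\in J}\xi_j\sqrt{\pi_j}\,e_j,\qquad y=\varepsilon s,\qquad x=\varepsilon s\,\theta+\frac1{16}\sum_{j\in J}\sqrt{\lambda_j}\,\zeta_je_j.$$
Here $s$ is a uniform sign and the $\zeta_j$ are standard Gaussians, all drawn independently for each example.

The top eigenvalue of $\mathbb E\,x\otimes x$ is at most $2\varepsilon^2\le\lambda_1$. By interlacing, the $(i+1)$-th is at most $\lambda_{k+i}\le\lambda_{i+1}$. Thus the feature distribution lies in $\mathcal P(\lambda)$. Moreover, $\|\theta\|=1$ and $R(\theta)\le\varepsilon/16$.

Give the learner correct labels for all $N$ observations. Put $\nu_j=16\varepsilon\sqrt{\pi_j/\lambda_j}$ and $\alpha_j=\sqrt N\nu_j$. The normalized coordinates of $\sum_is_ix_i$ are sufficient for $\xi$. Given $\xi$, they are independent variables $U_j\sim\mathcal N(\alpha_j\xi_j,1)$.

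*In (ii)*, we have $\alpha_j^2=256N\varepsilon^2/\tau\le1/8$. The posterior mean of $\xi_j$ is $\tanh(\alpha_jU_j)$, whose second moment is at most $\alpha_j^2(1+\alpha_j^2)\le1/4$. Hence $\mathbb E\langle\hat w,\theta\rangle\le1/2$ whenever $\|\hat w\|\le1$. For an independent test example,
$$\mathbb ER(\hat w)\ge\mathbb E\big[s(y-\langle\hat w,x\rangle)\big]=\varepsilon\big(1-\mathbb E\langle\hat w,\theta\rangle\big)\ge\varepsilon/2.$$

*In (iii)*, we have $\nu_j\le\alpha_j\le1$ and $\sum_j\alpha_j^2\nu_j^2=2^{16}N\varepsilon^4/b^2\le1/64$. The normalized coordinates of a test observation are $V_j\sim\mathcal N(s\nu_j\xi_j,1)$. After averaging over $\xi$, the density of $(U,V)$ given $s=\pm1$ is
$$p_\pm=\prod_{j\in J}q_j(U_j,V_j)\big(1\pm\tanh(\alpha_jU_j)\tanh(\nu_jV_j)\big),$$
where $q_j$ is the product of the marginal densities of $U_j$ and $V_j$. Using $\sqrt{1-z^2}\ge1-z^2$ and $|\tanh z|\le|z|$, we obtain
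$$\int\sqrt{p_+p_-}\ge\prod_j\big(1-4\alpha_j^2\nu_j^2\big)\ge\frac12.$$
Le Cam's inequality [Tsybakov, 2009] gives $\int\min(p_+,p_-)\ge\frac12(\int\sqrt{p_+p_-})^2\ge1/8$. Since $|h-\varepsilon|+|h+\varepsilon|\ge2\varepsilon$ for every real $h$, every learner has expected risk at least $\varepsilon/8$.

In both (ii) and (iii), subtracting $R(\theta)\le\varepsilon/16$ completes the proof. ∎
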